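# WHEN IS NEWER LARGER? SHARP THRESHOLDS FOR THE SOURCE ORDER OF ADAMW MOMENTS UNDER I.I.D. NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transplant experiments show that AdamW tolerates a first moment older than its second moment much better than the opposite pairing. The existing explanation, history coverage, bounds one pairing but does not compare the two. We compare them for stationary moments driven by i.i.d. symmetric gradients of finite variance. Equal ages minimize the mean-square resumed update. For unimodal noise and $q=\beta_1^2/\beta_2\le1$, a newer first moment gives a strictly larger mean square than the mirror pairing, at every age gap. For $q>1$, this order reverses at large gaps, for every unimodal density with a finite fourth moment. Over all symmetric laws, and for $\beta_2\ge0.95$, the exact threshold is the root $q_*=1-\frac23(1-\beta_2)^2+O((1-\beta_2)^3)$ of an explicit series. No reversal exceeds the sharp factor $4/3$. We also derive the leading loss response at small learning rates, for bounded Lipschitz gradients, a fixed horizon, and no weight decay. With symmetric noise, the larger update helps away from stationary points. From a minimizer with sufficiently sparse sign-symmetric noise, $q<1$, and a small stabilizer, it produces the observed asymmetry.

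## 1 INTRODUCTION

The two moments of AdamW (Kingma & Ba, 2015; Loshchilov & Hutter, 2019) can be restored from different points of a training run. Gao et al. (2026) found that their order matters. In a 34M model, restoring both from 16 updates earlier costs 0.0053 nats/token, while combining the current first moment $m$ with that same old second moment $v$ costs 2.54. The mirror pairing, old $m$ with current $v$, is mild.

Their explanation is *history coverage*. If $v$ is at least as new as $m$, Cauchy–Schwarz bounds $m^2/v$, uniformly in the history length when $q=\beta_1^2/\beta_2<1$. Otherwise no such bound exists. As they note, this allows a large uncovered update without implying one. Indeed, under stationary noise every transplant has the same marginal law for $m$ and the same marginal law for $v$. Only their dependence changes. We therefore ask: *must the uncovered pairing take a larger step than its mirror image, whatever the noise distribution?*

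The answer depends on $q$, for a reason separate from boundedness. On the uncovered side, the dependence that restrains the update fades at the rate $\beta_1^2$. On the covered side, it fades at a rate governed by $\beta_2$ and the noise law. The main technical step is a sharp, distribution-free bound on this second rate.

We make three contributions:

- **A common pairing structure.** For i.i.d. symmetric gradients, update size is nondecreasing in the age gap on both sides of the coherent pair, and the uncovered side has an exact geometric profile (Section 3).
- **Exact thresholds.** The source order has threshold $q=1$ for symmetric unimodal noise and $q=q_*<1$ for arbitrary symmetric noise when $\beta_2\ge0.95$. For Gaussian gradients with nonzero mean, the threshold is $\beta_1=\beta_2$ (Section 4).
- **The signed loss response.** Fixed-horizon, small-learning-rate expansions identify settings in which the larger update helps and settings in which it hurts (Section 5).

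## 2 Moment-Source Interventions under Stationary Noise

Fix one coordinate, $0<\beta_1,\beta_2<1$, and $\epsilon>0$. Let $(g_k)_{k\in\mathbb Z}$ be i.i.d. with $0<\mathbb Eg^2<\infty$. Unless stated otherwise, $g$ is symmetric about zero. The stationary moments are

$$m_s=\sum_{j\ge0}w_jg_{s-j},\quad v_s=\sum_{j\ge0}c_jg_{s-j}^2,\qquad w_j=(1-\beta_1)\beta_1^j,\quad c_j=(1-\beta_2)\beta_2^j.$$

Write $\alpha=\beta_1^2$ and $\delta=1-\beta_2$. At time zero, restore $(m_{-a},v_{-b})$ and continue with $g_1,g_2,\ldots$. The adaptive ratio after $k\ge0$ new gradients is

$$u_k=\frac{\beta_1^km_{-a}+\sum_{j<k}w_jg_{k-j}}{\sqrt{\beta_2^kv_{-b}+s_k}+\epsilon},\qquad s_k=\sum_{j<k}c_jg_{k-j}^2,$$

where the sums start at $j=0$.

A *readout* is $U_{a,b}=\sum_{k=0}^h\ell_ku_k$, with fixed $\ell_k\ge0$ not all zero. Examples are the stored ratio $u_0$, any single resumed update, and the total adaptive displacement under any learning-rate schedule. Separating the inherited numerator gives

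$$U_{a,b}=D_{a,b}+N_b,\qquad D_{a,b}=m_{-a}F(v_{-b}),\qquad F(v)=\sum_{k=0}^h\frac{\ell_k\beta_1^k}{\sqrt{\beta_2^kv+s_k}+\epsilon}.\tag{1}$$

The random function $F$ is independent of the restored moments. The law of $N_b$ does not depend on the ages. The law of the *inherited displacement* $D_{a,b}$ depends only on the gap $d=b-a$. Positive gaps are uncovered, negative gaps are covered, and $d=0$ is coherent. Define

$$M_p(d)=\mathbb E|D_{a,b}|^p,\qquad \mathcal E(d)=M_2(d),\qquad \mathcal E_\infty=\frac{1-\beta_1}{1+\beta_1}\,\mathbb Eg^2\;\mathbb EF(v_0)^2.$$

Here $\mathcal E_\infty$ is the value for independent moments. Flipping the signs of all future gradients fixes $D_{a,b}$ and negates $N_b$. Hence $\mathbb EU_{a,b}^2=\mathcal E(d)+\mathbb EN_0^2$, and every ordering of $\mathcal E$ also orders the mean square of the whole readout.

## 3 A Source-Pairing Structure Common to All Symmetric Laws

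**Proposition 1 (pairing structure).** For every symmetric law, readout, and pair of decay rates, the following hold for all $d\ge0$.

1. If $p\ge1$ and $\mathbb E|g|^p<\infty$, then $M_p(d)\le M_p(d+1)$ and $M_p(-d)\le M_p(-d-1)$.
2. The uncovered side satisfies
$$\mathcal E(d)=\beta_1^{2d}\,\mathcal E(0)+(1-\beta_1^{2d})\,\mathcal E_\infty.\tag{2}$$
3. $\mathcal E(-d)\le\frac43\mathcal E(d)$. No smaller constant holds over all laws and parameters.

Thus neither kind of mismatch can shrink these moments of the update. The factor $1-\beta_1^{2d}$ appears in the exclusive-history score that Gao et al. use as an empirical predictor. Equation 2 shows that it is the exact gap dependence in this model. Appendix A gives the proof.

## 4 Source Order and Its Thresholds in Moment Decay

**An identity for the mirror comparison.** Let $\psi_j=-\operatorname{Cov}(g_{-j}^2,F(v_0)^2)$. This nonnegative number measures how strongly a gradient of age $j$ is restrained by its own contribution to $v$. Appendix A.1 shows that

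$$\mathcal E(d)-\mathcal E(-d)=\sum_{j\ge0}w_j^2\big(\psi_{j+d}-\beta_1^{2d}\psi_j\big),\qquad d\ge0.\tag{3}$$

The source order therefore depends on how fast $\psi_j$ can decay.

**Unimodal noise.** A symmetric law is *unimodal* if it is a mixture of an atom at zero and a density nonincreasing in $|g|$. This class includes Gaussian, uniform, Laplace, and Student laws, and their randomly masked versions.

**Proposition 2 (threshold at one).** Let $g$ be symmetric and unimodal, and fix any readout. If $q\le1$, then $\mathcal E(d)>\mathcal E(-d)$ for every $d\ge1$. If $q>1$, $\mathbb P(g=0)=0$, and $\mathbb Eg^4<\infty$, then $\mathcal E(d)<\mathcal E(-d)$ for all sufficiently large $d$.

The threshold is exact for each such density separately. Above it, the covered pairing eventually takes the larger step.

**Arbitrary symmetric noise.** Call the source order *universal* if $\mathcal E(d)\ge\mathcal E(-d)$ for every symmetric law of finite variance, every readout, and every $d\ge1$. Let $q_*=q_*(\beta_2)$ be the unique root in $(0,1)$ of

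$$\sum_{k\ge1}(1-\beta_2)^k\,\frac{\beta_2^k-q\beta_2}{1-q\beta_2^{k+1}}=0.\tag{4}$$

**Proposition 3 (distribution-free threshold).** For $\beta_2\ge0.95$ and any $\epsilon>0$, the source order is universal if and only if $q\le q_*$. As $\beta_2\to1$,

$$q_*=1-\tfrac23(1-\beta_2)^2+O\big((1-\beta_2)^3\big).$$

For every $\beta_2\in(0,1)$, the condition $q\le q_*$ is necessary and the condition $\beta_1\le\beta_2$ is sufficient.

At $\beta_2=0.95$, Equation 4 gives $q_*\approx0.9982$. The order is therefore universal at the usual settings $(0.9,0.95)$ and $(0.9,0.999)$, but the coverage condition $q<1$ does not suffice. The extremal noise is a random sign that is occasionally replaced by zero. Above $q_*$, it reverses the order of the stored ratios at gap one.

The proof shows that $(1-c_j)\psi_j/c_j$ is nondecreasing in $j$ for every law when $\beta_2\ge0.95$. After normalization, this sequence becomes constant in the rare-zero limit (Appendices B.2 and B.3).

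**Higher moments and a nonzero signal.** For Gaussian gradients, the comparison extends beyond mean squares and centered noise.

**Proposition 4 (Gaussian gradients).** Let $g\sim N(\bar g,\sigma^2)$ with $\sigma>0$, and fix any readout. The inequality $M_p(d)\ge M_p(-d)$ holds for all $p\ge1$ and $d\ge1$ if and only if

$$\beta_1^2\le\beta_2\quad\text{when }\bar g=0,\qquad\qquad \beta_1\le\beta_2\quad\text{when }\bar g\ne0.$$

## 5 From Update Size to Loss Response

We now let each branch evaluate gradients at its own weights. The batches $\xi_k$ are i.i.d. The gradient map $G(\theta,\xi)$ is bounded and Lipschitz in $\theta$, uniformly in $\xi$, and $\nabla L=\mathbb EG$. Training starts at a fixed $\theta_0$ with zero moments. It uses bias correction, a constant learning rate $\eta$, $\epsilon>0$, and zero weight decay.

Transplant at update $t$, keeping the weights and clock. For fixed ages and a fixed horizon $h\ge1$, set

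$$Y(a,b)=\mathbb E\big[L(\theta_{t+h}^{(a,b)})-L(\theta_{t+h}^{(0,0)})\big].$$

In this section the readout is $u_1+\cdots+u_h$.

**Proposition 5 (signed response).**

1. *Along training.* Suppose each coordinate of $G(\theta,\xi)-\nabla L(\theta)$ is symmetric for every $\theta$. There is a constant $K_0$ such that, for $b\ge a$ and uniformly over $t\ge K_0\log(1/\eta)$, as $\eta\to0$,
$$Y(a,b)=-\eta\,(1-\beta_1^{b-a})\,\mathbb E\Gamma(\theta_t)+O\big(\eta^2\log(1/\eta)\big).\tag{5}$$
The function $\Gamma\ge0$ does not depend on the ages. It is positive wherever some coordinate has both a nonzero mean gradient and nonzero noise.

2. *From a minimizer.* Suppose $q<1$, $L$ is $C^2$, and $\theta_0$ is a local minimizer with Hessian $\mathcal H$. Suppose the law of $G(\theta_0,\xi)$ is invariant under flipping the sign of any coordinate. Then
$$\lim_{t\to\infty}\lim_{\eta\to0}\frac{Y(a,b)}{\eta^2}=\frac12\sum_i\mathcal H_{ii}\Big[\big(1-\beta_1^{2(b-a)}\big)_+\,\mathcal E_{\infty,i}+O\big(1+\sqrt{\mathcal E_{\infty,i}}\big)\Big].\tag{6}$$
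Here $\mathcal E_{\infty,i}$ uses the law of $G_i(\theta_0,\xi)$. The implied constant depends only on the decay rates and ages.

**When the observed asymmetry appears.** Suppose that in part 2 some coordinate has $\mathcal H_{ii}>0$ and $\beta_2\le\mathbb P(G_i=0)<1$. At $\beta_2=0.95$, this is a coordinate active in at most 5% of batches. Then $\mathcal E_{\infty,i}\to\infty$ as $\epsilon\to0$. For small $\epsilon$, the limit in Equation 6 therefore has $Y(0,d)>Y(d,0)$. Both contrasts measured by Gao et al.,

$$B_d=Y(0,d)-Y(d,d),\qquad P_d=Y(0,d)+Y(d,0)-Y(d,d),$$

are also positive in this limit.

**When it does not.** Equation 5 gives $B_d$ a negative leading term whenever $\mathbb E\Gamma(\theta_t)$ stays bounded away from zero. In part 2, noise of constant magnitude in a curved coordinate contributes zero to $Y(0,d)$ and a positive amount to $Y(d,0)$. At the usual decay rates, then, the order of mean-square updates is universal and the order of losses is not. Appendix C proves these statements.

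## 6 Related Work

**Moment pairing and recovery.** The transplant design, the coverage bound, and the observed asymmetry are due to Gao et al. (2026). Their tests near $q=1$ measure language-model loss at fixed gaps, so they do not test the reversal in Proposition 2. The condition $q<1$ also appears in Reddi et al. (2018) and Ziyin et al. (2020). Borrill (2026) computes the one-step error caused by a stale first moment, and Lin & Sun (2026) analyze rescaled moments under shared gradients. AdaShift and ACProp delay the denominator to remove its correlation with the numerator (Zhou et al., 2019; Zhuang et al., 2021). We use that correlation to compare the two directions of delay. We know of no earlier comparison of these directions that holds uniformly over noise laws.

**Self-normalized sums.** Conditioning on magnitudes under symmetry goes back to Efron (1969), and Laplace representations of inverse moments are classical (Cressie et al., 1981). The closest probabilistic result is by Dürre et al. (2016). For squared Gaussians, they show that $\mathbb E[X_j/\sum_ic_iX_i]$ is smaller at larger weights $c_j$, and they give an integral formula. For geometric weights with $\beta_2\ge0.95$, our Lemma 2 sharply bounds the rate of this variation without a Gaussian assumption. We also use a likelihood-ratio interchange argument (Shanthikumar & Yao, 1991) and a two-point Laplace bound of the type in Bennett (1962). Both are proved where needed.

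## 7 Conclusion

Under i.i.d. symmetric noise, coherent AdamW moments give the smallest mean-square update. The uncovered pairing dominates its mirror image up to $q=1$ for unimodal noise, and up to $q_*$ for arbitrary noise when $\beta_2\ge0.95$. For smaller $\beta_2$, we leave the range $\beta_2<q\le q_*$ open. The results do not cover skewed or general temporally dependent noise, and the loss expansions do not describe large excursions or long recovery tails.

## AI USE STATEMENT

An AI system developed the arguments and wrote this paper. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments were run. Appendices A–C contain all proofs, and the quoted losses come from Gao et al. (2026).

## A Pairing Structure

### A.1 Reduction to Independent Tilted Gradients

Put $f_p(v)=\mathbb EF(v)^p$ and $f=f_2$, with the expectation taken over future gradients.

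**Lemma 1 (representation of the readout).** There are nonzero positive measures $\pi_p$ and $\nu$ on $(0,\infty)$, with $\pi_p$ finite, such that

$$f_p(v)=\int e^{-sv}\,\pi_p(ds),\qquad f(v)=\int\frac{\nu(dt)}{v+t}.\tag{7}$$

*Proof.* We use the following characterization (Schilling et al., 2012, Corollary 7.4). Suppose a positive function on $(0,\infty)$ has a limit at zero and extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with nonpositive imaginary part on the upper half-plane. Then it equals $a_0/v+a_1+\int\nu(dt)/(v+t)$ for some $a_0,a_1\ge0$ and a positive measure $\nu$.

On the upper half-plane, each denominator in Equation 1 has argument in $(0,\pi/2)$ and modulus at least $\epsilon$. Thus $F$ is uniformly bounded there and has argument in $(-\pi/2,0)$. The characterization applies to $F^p$ for $0<p\le2$, and to $f$. Boundedness and decay at infinity give $a_0=a_1=0$.

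In particular, these powers of $F$ are completely monotone. Products and bounded mixtures preserve complete monotonicity, so every $f_p$ is completely monotone. Bernstein's theorem, that such a function is the Laplace transform of a positive measure, gives $\pi_p$. It is finite because $f_p$ is bounded, and has no atom at zero because $f_p$ vanishes at infinity. ∎

**Tilting.** Write $X=g^2$ and

$$z(\lambda)=\mathbb Ee^{-\lambda X},\qquad \mathbb P_\lambda(dg)=\frac{e^{-\lambda g^2}}{z(\lambda)}\mathbb P(dg),\qquad \Lambda(s)=\mathbb Ee^{-sv_0}=\prod_{j\ge0}z(sc_j).$$

Set $c_j=0$ for $j<0$. After reweighting by $e^{-sv_0}/\Lambda(s)$, the gradients remain independent, and $g_{-j}$ has law $\mathbb P_{sc_j}$. By stationarity, $M_p(d)=\mathbb E[|m_d|^pf_p(v_0)]$. Hence

$$M_p(d)=\int\Lambda(s)\,\mathbb E\Big|\sum_{j\ge0}w_j\tilde g_j\Big|^p\pi_p(ds),\qquad \tilde g_j\sim\mathbb P_{sc_{j-d}}\ \text{independent}.\tag{8}$$

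This identity does not require symmetry.

Let $\mu(\lambda)$, $\kappa_2(\lambda)$, and $\kappa_3(\lambda)$ be the mean, variance, and third central moment of $X$ under $\mathbb P_\lambda$. For $\lambda>0$, we have $\mu'=-\kappa_2$ and $\kappa_2'=-\kappa_3$. Put $\phi_j=\mathbb E[g_{-j}^2f(v_0)]$ and $\phi_\infty=\mathbb EX\,\mathbb Ef(v_0)$. Then

$$\psi_j=\phi_\infty-\phi_j=\int\Lambda(s)\,[\mu(0)-\mu(sc_j)]\,\pi_2(ds)\ge0,\tag{9}$$

and $\psi_j=0$ for $j<0$. Under symmetry, conditioning on the magnitudes removes all cross terms from $m_d^2$. Thus

$$\mathcal E(d)=\sum_{j\ge0}w_j^2\phi_{j-d}=\mathcal E_\infty-\sum_{j\ge0}w_j^2\psi_{j-d}.\tag{10}$$

Since $w_{j+d}^2=\alpha^dw_j^2$, this proves Equations 2 and 3. It also gives $\mathcal E(d)\le\mathcal E_\infty$ for every integer $d$.

### A.2 Monotonicity and the Factor 4/3

Fix $s$ in Equation 8 and put $\lambda_j=sc_j$. The tilted laws are symmetric. Their likelihood ratios are monotone in $|g|$, so $|g|$ decreases stochastically as $\lambda$ increases. In particular, under any tilts, the terms with $j\ge k$ have total $L^p$ norm at most $\beta_1^k\|g\|_p$. This justifies the limits below.

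For a symmetric $R\in L^p$, the function $\Phi(x)=\mathbb E|R+x|^p$ is even and convex. It is therefore nondecreasing in $|x|$.

**The covered side.** Passing from gap $-d$ to $-d-1$ lowers every tilt. Replace the summands one at a time, with $R$ the sum of the others. No replacement lowers the $p$th moment, so $M_p(-d)\le M_p(-d-1)$.

**The uncovered side.** Take weights $w\ge w'>0$, and let $R$ be the sum of all other terms. For $x,y\ge0$, define

$$H(x,y)=\tfrac12\big[\Phi(wx+w'y)+\Phi(wx-w'y)\big].$$

For either choice of sign,

$$(wx\pm w'y)^2-(wy\pm w'x)^2=(w^2-w'^2)(x^2-y^2).$$

Hence $H(x,y)\ge H(y,x)$ when $x\ge y$. Now let $x,y$ be independent copies of $|g|$. The moment with tilts $(0,\lambda)$ at these two weights exceeds the moment with tilts $(\lambda,0)$ by

$$\frac1{2z(\lambda)}\,\mathbb E\big[(H(x,y)-H(y,x))(e^{-\lambda y^2}-e^{-\lambda x^2})\big]\ge0.$$

At gap $d+1$, the tilt sequence consists of $d+1$ zeros followed by $\lambda_0,\lambda_1,\ldots$. Move the last zero to the right by adjacent exchanges. No exchange raises the moment. After $k$ exchanges, the first $d+k$ tilts are those of gap $d$. Letting $k\to\infty$ and integrating in $s$ proves part 1 of Proposition 1.

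**The largest reversal.** Dropping the terms $j<d$ from $\mathcal E(0)=\sum_jw_j^2\phi_j$ gives $\mathcal E(0)\ge\alpha^d\mathcal E(-d)$. Equation 2 and $\mathcal E_\infty\ge\mathcal E(-d)$ then give

$$\mathcal E(d)\ge(\alpha^{2d}+1-\alpha^d)\,\mathcal E(-d)\ge\tfrac34\,\mathcal E(-d).$$

For sharpness, take the stored ratio, $\alpha=1/2$, and $g$ uniform on $\{-1,0,1\}$. Then $|v_0-g_0^2|\le\beta_2$. As $\beta_2\to0$, we have $\phi_0\to\mathbb E[Xf(X)]\le1$, while $\phi_j\to\mathbb EX\,\mathbb Ef(X)$ uniformly over $j\ne0$. The second limit diverges as $\epsilon\to0$.

In Equation 10, $\phi_0$ carries the fraction $\alpha(1-\alpha)=1/4$ of the weight in $\mathcal E(1)$ and none of the weight in $\mathcal E(-1)$. Their ratio therefore tends to $3/4$. ∎

## B Thresholds for the Source Order

### B.1 Unimodal Laws

**Order for $q\le1$.** Tilting preserves symmetric unimodality. By Khinchine's theorem, a symmetric unimodal variable has the law of $\sqrt S\,V$, where $V$ is uniform on $[-1,1]$ and independent of $S\ge0$ (Dharmadhikari & Joag-Dev, 1988).

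Apply this to $\mathbb P_\lambda$ with $\lambda>0$. Put $e_k=\mathbb ES^k$ and $y=e_2/e_1^2$. Since $e_1e_3\ge e_2^2$,

$$\kappa_3=\frac{e_3}7-\frac{e_1e_2}5+\frac{2e_1^3}{27}\ge e_1^3\Big(\frac{y^2}7-\frac y5+\frac2{27}\Big)>0.$$

The last inequality holds because the discriminant $1/25-8/189$ is negative. Thus $\mu(0)-\mu(\lambda)$ is strictly concave and vanishes at zero. Equation 9 gives $\psi_{j+d}>\beta_2^d\psi_j$, and Equation 3 gives the strict order.

**Reversal for $q>1$.** Choose $x>0$ with $\mathbb P(X<x)\le\beta_2/2$. Then $\mathbb P(v_0<c_kx)\le(\beta_2/2)^{k+1}$, so $\mathbb E[1/v_0]<\infty$. The variable $R_j=v_0-c_jg_{-j}^2$ stochastically dominates $\beta_2v_0$.

Since $f$ is positive, decreasing, and convex, $|f'(v)|\le f(0)/v$. With $X,X'$ independent copies of $g^2$, independent of $R_j$,

$$\psi_j=\tfrac12\mathbb E\big[(X-X')\big(f(R_j+c_jX')-f(R_j+c_jX)\big)\big]\le c_j\operatorname{Var}(X)f(0)\,\mathbb E[1/R_j]=O(\beta_2^j).$$

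Also $\psi_0>0$, because $X$ is not constant. In Equation 3, the positive terms total $O(\beta_2^d)$, while the negative terms total a fixed positive multiple of $\alpha^d$ in magnitude. The difference is negative for large $d$. This proves Proposition 2. ∎

### B.2 A Sharp Covariance Inequality

**Lemma 2 (decay of self-normalization).** Let $X_0,X_1,\ldots$ be i.i.d., integrable, and bounded below by a positive constant. Put $v=\sum_jc_jX_j$ and $\psi_j=-\operatorname{Cov}(X_j,1/v)$.

(a) If $\beta_2\ge0.95$, then $(1-c_j)\psi_j/c_j$ is nondecreasing in $j$.

(b) For every $\beta_2\in(0,1)$, the sequence $\psi_j/c_j^2$ is nondecreasing in $j$.

Both conclusions extend to the $\psi_j$ of Equation 9. To see this, apply the lemma to $g^2+t$, use $\sum_jc_j=1$, and integrate against $\nu(dt)$ from Equation 7.

**Reduction of (a) to one integral.** By truncation and dominated convergence, assume that $X$ is also bounded above. Then all tilted moments are bounded and $\Lambda$ decays exponentially, which justifies the differentiations below. Set

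$$\varphi(c)=\int_0^\infty\Lambda(s)\mu(sc)\,ds,\qquad \chi(c)=(1-c)\,[\varphi(0)-\varphi(c)].$$

Since $1/v=\int_0^\infty e^{-sv}ds$, we have $\chi(c_j)=(1-c_j)\psi_j$. Also $\chi(0)=0$. It suffices to prove that $\chi$ is concave on $[0,\delta]$, because $\chi(c)/c$ is then nonincreasing.

Fix $0<c\le\delta$, and put

$$\bar\mu(s)=-\Lambda'(s)/\Lambda(s)=\sum_jc_j\mu(sc_j).$$

Differentiate twice, then integrate the term containing $2s$ by parts:

$$-\chi''(c)=\int_0^\infty\Lambda(s)\big[(1-c)s^2\kappa_3(sc)+2s\kappa_2(sc)\big]ds=\int_0^\infty s^2\Lambda(s)J(s)\,ds,\tag{11}$$

where $J(s)=\kappa_3(sc)+\kappa_2(sc)\bar\mu(s)$.

Rescaling $X$ does not change $\varphi$. We may therefore assume $z(\delta)=1/2$. We will show that $J\ge0$ on $(0,1]$ and that this region outweighs the rest.

**A pointwise bound.** In this paragraph, $\mu,\kappa_2,\kappa_3$ without arguments are evaluated at $sc$, and $r=\kappa_2/\mu^2$. Cauchy–Schwarz gives $\mathbb E_{sc}X^3\ge(\mathbb E_{sc}X^2)^2/\mu$, which is $\kappa_3\ge\mu^3(r^2-r)$. Since $\bar\mu(s)\ge\mu(s\delta)$,

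$$J(s)\ge\mu^3r\,\big(r-1+\mu(s\delta)/\mu\big).\tag{12}$$

In particular, $J\ge0$ when $r\ge1$.

Put $\tau=s(\delta-c)$ and $y=\mathbb E_{sc}e^{-\tau X}=z(s\delta)/z(sc)$. Under the size-biased law $X\,d\mathbb P_{sc}/\mu$, the mean of $X$ is $x_*=\mu(1+r)$. Apply Jensen's inequality under this law to the convex functions $e^{-\tau x}$ and $(1-e^{-\tau x})/x=\int_0^\tau e^{-ux}du$. This gives

$$\frac{y\,\mu(s\delta)}\mu\ge e^{-\tau x_*},\qquad 1-y\ge\frac{1-e^{-\tau x_*}}{1+r}.$$

Eliminating the exponential yields $\mu(s\delta)/\mu\ge1+r-r/y$. Since $y\ge z(s\delta)$, Equation 12 gives

$$J(s)\ge\mu^3r^2\big(2-1/z(s\delta)\big).$$

The function $K(s)=-\log z(s\delta)$ is increasing and concave, with $K(0)=0$ and $K(1)=\log2$. With $\gamma=K'(1)>0$,

$$2-e^{K(s)}=e^{K(s)}\big(e^{K(1)-K(s)}-1\big)\ge\gamma e^{K(s)}(1-s).$$

Define $Q(s)=\mu^3\big(r/(1+r)\big)^2$. We always have $\mu^3r^2\ge Q$, and $\mu^3r^2\le4Q$ when $r<1$. Using $J\ge0$ for the case $r\ge1$, we obtain

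$$J(s)\ge\gamma\,Q(s)e^{K(s)}\times\begin{cases}1-s,&s\le1,\\-4(s-1),&s\ge1.\end{cases}\tag{13}$$

**A monotone factor.** Direct minimization gives

$$z(sc)\frac r{1+r}=\min_{x\in\mathbb R}\mathbb E\big[(1-xX)^2e^{-scX}\big].$$

This is nonincreasing in $s$, and so is $\mu(sc)$. Hence $Q(s)z(sc)^2$ is nonincreasing.

Put $n=\beta_2/\delta\ge19$. The largest weight not exceeding $c$ is at least $\beta_2c$, so the weights not exceeding $c$ sum to at least $nc$. It follows that $\bar\mu(s)\ge nc\,\mu(sc)$. Equivalently, $\Lambda(s)^{1/n}/z(sc)$ is nonincreasing. The same holds with $\delta$ in place of $c$. Therefore

$$W(s)=\Lambda^{3/n}Qe^{K}=\big[Qz(sc)^2\big]\Big[\frac{\Lambda^{1/n}}{z(sc)}\Big]^2\Big[\frac{\Lambda^{1/n}}{z(s\delta)}\Big]$$

is nonnegative and nonincreasing.

**The tail.** Concavity gives $K(x/\beta_2)-K(x)\le xK'(x)/n$. Summing over $x=s\beta_2^j$ yields, for $s\ge1$,

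$$s\bar\mu(s)=\sum_{j\ge0}s\beta_2^jK'(s\beta_2^j)\ge nK(s/\beta_2)\ge n\log2.$$

Since $(n-3)\log2\ge16\log2>11$, integration gives

$$\big(\Lambda(s)/\Lambda(1)\big)^{1-3/n}\le s^{-11},\qquad s\ge1.$$

For $s\le1$, the left side is at least one. Substitute Equation 13 into Equation 11 and use the monotonicity of $W$:

$$-\chi''(c)\ge\gamma W(1)\Lambda(1)^{1-3/n}\Big[\int_0^1s^2(1-s)\,ds-4\int_1^\infty s^{-9}(s-1)\,ds\Big].$$

The bracket equals $\frac1{12}-\frac1{14}>0$. This proves (a).

**A three-variable inequality for (b).** Take $i<j$, and let $R$ be the part of $v$ outside these two indices. In this paragraph, $x,y,z$ are independent copies of $X$. Then

$$\psi_i=\frac{c_i}2\,\mathbb E\frac{(x-y)^2}{(R+c_jz+c_ix)(R+c_jz+c_iy)},$$

and the same formula holds with $i,j$ exchanged. Condition on $R$, and absorb it by adding $R/(c_i+c_j)$ to each of $x,y,z$. Put

$$\omega=\frac{c_ic_j}{(c_i+c_j)^2}\le\frac14,\qquad S(x,y)=xy+\omega(x-y)^2.$$

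Combining the fractions shows that $\psi_j/c_j^2-\psi_i/c_i^2$ is a positive multiple of

$$\mathbb E\,\frac{(x-y)^2\,[xy-\omega(z-x)(z-y)]}{S(z,x)S(z,y)}.$$

Average over cyclic permutations, using the positive common denominator $S(x,y)S(y,z)S(z,x)$. With $\Delta=(x-y)(y-z)(z-x)$, the numerator is

$$\sum_{\rm cyc}\big[xy(x-y)+\omega(x-y)^3\big]\big[xy(x-y)+\omega\Delta\big].$$

We have $\sum_{\rm cyc}xy(x-y)=-\Delta$ and $\sum_{\rm cyc}(x-y)^3=3\Delta$. Drop the nonnegative term $\omega\sum_{\rm cyc}xy(x-y)^4$ and apply Cauchy–Schwarz to the sum of squares. The numerator is at least $\Delta^2(\frac13-\omega+3\omega^2)\ge0$. This proves (b). ∎

### B.3 The Distribution-Free Threshold

**The comparison sequence.** Set $\psi_j^0=c_j/(1-c_j)=\sum_{k\ge1}\delta^k\beta_2^{jk}$ and

$$T_d=\sum_{j\ge0}\alpha^j\psi^0_{j+d}=\sum_{k\ge1}\frac{\delta^k\beta_2^{kd}}{1-\alpha\beta_2^k}.$$

Then $T_1-\alpha T_0$ is the left side of Equation 4. Each term of that series strictly decreases in $q$. The sum is positive at $q=0$ and negative at $q=1$. Hence $q_*$ is well defined, and $q\le q_*$ is equivalent to $T_1\ge\alpha T_0$.

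**Sufficiency.** Suppose $\beta_2\ge0.95$ and $q\le q_*$. Jensen's inequality in the sum over $k$ gives $T_d/T_0\ge(T_1/T_0)^d\ge\alpha^d$. The probability weights $\alpha^j\psi_j^0/T_0$ therefore assign mass at least $\alpha^{2d}$ to $\{j\ge d\}$.

By Lemma 2(a), $\psi_j/\psi_j^0$ is nondecreasing, so its covariance with the indicator of that set is nonnegative. Thus

$$\sum_{j\ge d}\alpha^j\psi_j\ge\alpha^{2d}\sum_{j\ge0}\alpha^j\psi_j.$$

Dividing by $\alpha^d$ and using Equation 3 proves the order.

If instead $\beta_1\le\beta_2$, with $\beta_2$ arbitrary, Lemma 2(b) gives $\psi_{j+d}\ge\beta_2^{2d}\psi_j\ge\alpha^d\psi_j$. Equation 3 again applies.

**Necessity.** Use the stored ratio. Let $g=0$ with probability $p_0$, and otherwise let it be a uniform sign. With $R_j=v_0-c_jg_{-j}^2$,

$$\psi_j=p_0(1-p_0)\,\mathbb E\big[f(R_j)-f(R_j+c_j)\big].$$

As $p_0\to0$, we have $R_j\to1-c_j$ in probability, so $\psi_j/p_0\to f(1-c_j)-f(1)$. This tends to $\psi_j^0$ as $\epsilon\to0$. The two limits are dominated, uniformly in $j$, by $\epsilon^{-2}$ and $1/\beta_2$ respectively. Consequently

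$$\lim_{\epsilon\to0}\lim_{p_0\to0}\frac{\mathcal E(1)-\mathcal E(-1)}{p_0}=(1-\beta_1)^2(T_1-\alpha T_0),$$

which is negative for $q>q_*$. Scaling $g$ and $\epsilon$ together gives a counterexample at any prescribed $\epsilon>0$.

**Expansion of the root.** Let $\alpha=q_*\beta_2$. Every fraction in Equation 4 lies in $(-1,1)$, so the first fraction is $O(\delta)$. Its denominator is $1-\beta_2^2+\beta_2(\beta_2-\alpha)$, which forces $\beta_2-\alpha=O(\delta^2)$. The second fraction is then $-\frac13+O(\delta)$. Equation 4 becomes

$$\tfrac12(\beta_2-\alpha)-\tfrac13\delta^2=O(\delta^3).$$

This completes the proof of Proposition 3. ∎

### B.4 Gaussian Gradients

Put $\zeta_j=2\sigma^2sc_j/(1+2\sigma^2sc_j)$. The law $\mathbb P_{sc_j}$ is Gaussian with mean $\bar g(1-\zeta_j)$ and variance $\sigma^2(1-\zeta_j)$. The sum in Equation 8 is therefore $N(\bar gA_d,\sigma^2V_d)$, where

$$A_d=1-\sum_{j\ge0}w_j\zeta_{j-d}\in[0,1],\qquad V_d=\sum_{j\ge0}w_j^2(1-\zeta_{j-d}).$$

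Since $\zeta_{j+d}\ge\beta_2^d\zeta_j$, we have $V_d\ge V_{-d}$ when $\beta_1^2\le\beta_2$, and $A_d\ge A_{-d}$ when $\beta_1\le\beta_2$. For $p\ge1$, a Gaussian absolute moment is nondecreasing in both the variance and the absolute mean. This proves sufficiency.

Necessity for $\bar g=0$ follows from Proposition 2. For $\bar g\ne0$, let $M_2(\infty)$ be the value for independent moments. The inequality $1-A_d^2\ge1-A_d$ gives

$$M_2(\infty)-M_2(d)\ge K_1\beta_1^d$$

for some $K_1>0$. On the other side, $1-A_{-d}^2\le2(1-A_{-d})$ and $\zeta_j\le2\sigma^2sc_j$ give

$$M_2(\infty)-M_2(-d)\le K_2\beta_2^d\int s\Lambda(s)\,\pi_2(ds)=K_2\beta_2^d\,\mathbb E|f'(v_0)|.$$

The last expectation is finite by the argument in Appendix B.1. If $\beta_1>\beta_2$, the order reverses for large $d$. This proves Proposition 4. ∎

## C Loss Response

### C.1 First-Order Response along Training

**Freezing the weights.** Let $\bar\beta=\max(\beta_1,\sqrt{\beta_2})$ and $n=\lceil\log\eta/\log\bar\beta\rceil$. Choose $K_0$ so that $t\ge n$ for small $\eta$. Condition on the run up to time $t-n$, and put $\vartheta=\theta_{t-n}$. The adaptive ratios are uniformly bounded, so both branches stay within $O(n\eta)$ of $\vartheta$ through time $t+h$.

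Compare their gradients with the i.i.d. sequence $G(\vartheta,\xi_k)$ for $k>t-n$, extended into the past by independent copies. At the source times and during the continuation, each of $m$ and $\sqrt v$ differs from its comparison value by $O(n\eta+\bar\beta^n)=O(n\eta)$. This follows from the triangle inequality in weighted $\ell^1$ and $\ell^2$, respectively.

The bias corrections after the transplant are $1+O(\eta)$, and the update is Lipschitz in $(m,\sqrt v)$ on bounded sets. Since $\nabla L$ is Lipschitz,

$$L(\theta_{t+h}^{(a,b)})-L(\theta_{t+h}^{(0,0)})=-\eta\,\nabla L(\vartheta)^\top(U_{a,b}-U_{0,0})+O(n\eta^2).\tag{14}$$

**The expectation.** Consider one comparison coordinate, with mean $\bar g$. For $d=b-a\ge0$, the gradients newer than $v_{-b}$ are independent of it. Equation 1 gives

$$\mathbb ED_{a,b}=\bar g\,\mathbb Ef_1(v_0)+\beta_1^d\operatorname{Cov}(m_0,f_1(v_0)).$$

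The term $\mathbb EN_b$ does not depend on the ages. Define

$$\Gamma(\theta)=-\sum_i\partial_iL(\theta)\operatorname{Cov}\big(m_{0,i},f_{1,i}(v_{0,i})\big),$$

using gradients frozen at $\theta$. Taking expectations in Equation 14 gives Equation 5 with $\Gamma(\vartheta)$. The comparison estimates above also show that $\Gamma$ is Lipschitz, so replacing $\vartheta$ by $\theta_t$ costs only $O(n\eta^2)$.

**The sign.** Write $g_{-j}=\bar g+e$ and $R_j=v_0-c_jg_{-j}^2$. Symmetry of $e$ gives

$$\bar g\,\mathbb E[e f_1(v_0)]=\tfrac12\,\mathbb E\Big[\bar ge\,\big\{f_1(R_j+c_j(\bar g+e)^2)-f_1(R_j+c_j(\bar g-e)^2)\big\}\Big].$$

Since $f_1$ is strictly decreasing, the integrand is negative whenever $\bar ge\ne0$ and zero otherwise. Summing with weights $w_j$ proves the claims about $\Gamma$. ∎

### C.2 Second-Order Response from a Minimizer

**The two limits.** For fixed $t$, boundedness and Lipschitz continuity give

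$$\theta_{t+h}^{(a,b)}=\theta_0-\eta S_{a,b}+O(\eta^2),$$

uniformly over batches. Here $S_{a,b}$ is the sum of all updates computed from gradients frozen at $\theta_0$. Flipping one coordinate's gradients at all times shows that distinct coordinates of $S_{a,b}$ are orthogonal in $L^2$. Taylor's theorem gives

$$\lim_{\eta\to0}\eta^{-2}Y(a,b)=\tfrac12\sum_i\mathcal H_{ii}\,\mathbb E\big[S_{a,b,i}^2-S_{0,0,i}^2\big].$$

Fix a coordinate and relabel the transplant time as zero. Then $S_{a,b}=\sum_{0\le k<t}\bar u_{-k}+D_{a,b}+N_b$, where $\bar u_{-k}$ are the earlier updates and all terms include their bias corrections. Flipping the future signs shows that $N_b$ is orthogonal to the other terms.

Put $l=\max(k,a)$. Conditional on the magnitudes, $m_{-k}m_{-a}$ has the same expectation as $\beta_1^{|k-a|}m_{-l}^2$. Hence $\mathbb E[\bar u_{-k}D_{a,b}]=O(\beta_1^k)$ uniformly in $t$. By dominated convergence, the limit of $\mathbb E[S_{a,b}^2-S_{0,0}^2]$ as $t\to\infty$ is

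$$y(a,b)=\mathcal E(b-a)-\mathcal E(0)+2(I_{a,b}-I_{0,0}),\qquad I_{a,b}=\sum_{k\ge0}\beta_1^{|k-a|}\,\mathbb E\frac{m_{-l}^2F(v_{-b})}{\sqrt{v_{-k}}+\epsilon}.\tag{15}$$

**Bounds from coverage.** Put $\rho=\sqrt q$ and $C=\sum_jw_j^2/c_j<\infty$. The weighted Cauchy–Schwarz bound of Gao et al. is $m_{-l}^2\le C\beta_2^{-(l-k)}v_{-k}$ for $l\ge k$. Equation 10 also gives $\mathbb E|m_{-l}F(v_{-b})|\le\sqrt{\mathcal E_\infty}$. Thus

$$0\le I_{a,b}\le\sqrt{C\mathcal E_\infty}\sum_{k\ge0}\rho^{|k-a|}\le\frac{1+\rho}{1-\rho}\sqrt{C\mathcal E_\infty}.$$

Moreover, $F(v)\le\rho/((1-\rho)\sqrt v)$, so

$$\mathcal E(-d)\le\frac{C\beta_2^{-d}\rho^2}{(1-\rho)^2},\qquad d\ge0.$$

Substituting these bounds and Equation 2 into Equation 15 proves Equation 6. ∎

**Sparse noise.** We have $F(v_0)\ge\beta_1/(\sqrt{v_1}+\epsilon)$. By monotone convergence, $\mathcal E_\infty\to\infty$ as $\epsilon\to0$ whenever $\mathbb E[1/v_0]=\infty$. Suppose $\beta_2\le\mathbb P(g=0)<1$. If this expectation were finite, then

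$$\mathbb E[1/v_1]>\mathbb P(g=0)\,\beta_2^{-1}\,\mathbb E[1/v_0]\ge\mathbb E[1/v_0],$$

which contradicts stationarity.

By Equation 6, each coordinate contributes

$$\tfrac12\mathcal H_{ii}\big[(1-\alpha^d)\mathcal E_{\infty,i}+O(1+\sqrt{\mathcal E_{\infty,i}})\big]$$

to each of $B_d$, $P_d$, and $Y(0,d)-Y(d,0)$. For $d\ge1$, all these contributions are bounded below uniformly in $\epsilon$. The contribution of the sparse coordinate tends to $+\infty$.

**Noise of constant magnitude.** If $|g|$ is a positive constant, then $v$ and $F(v)$ are deterministic and $\mathcal E$ is constant. Equation 15 gives $y(0,d)=0$. It also shows that $y(d,0)=y(d,d)$ is a positive multiple of

$$\sum_{k\ge0}\big(\beta_1^{|k-d|}-\beta_1^k\big)=\sum_{k=1}^d\beta_1^k>0.$$
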